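# Fast Algorithms for Sparse PCA beyond the Low-Degree Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-degree lower bounds are the standard evidence for computational barriers in sparse principal component analysis (PCA). We prove that they can give the wrong answer in the single-spiked covariance model itself. Consider $n$ samples and a $k$-sparse spike in $\mathbb R^p$ with power-law entries at random positions. Column thresholding with truncated power iteration is consistent once $n/(k\log p)\to\infty$, and it runs in time $O(np\log k)$. Yet for $n=k(\log p)^{1+o(1)}$, no polynomial of degree $k^{1-\delta}$ estimates the spike nontrivially or separates it from a spike of vanishing norm. The same holds for all sums of arbitrary functions of $k^{1-\delta}$ variables. This degree exponent is optimal, and it is the one that corresponds to exhaustive search. For sums of functions of $k^{o(1)}$ variables, the sample exponent for estimation is exactly $3/2$, while the true exponent is $1$. Finally, for a flat spike with a covariance perturbation of vanishing norm, the low-degree method predicts the full $k^2$ barrier although $O(k\log^3p)$ samples suffice in nearly linear time.

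## 1. Introduction

Sparse PCA looks for a direction of large variance that involves few variables. Its basic model is the single-spiked covariance model (Johnstone, 2001):

$$x_i=\sqrt\lambda\,g_iv+\xi_i,\qquad i=1,\dots,n. \tag{1}$$

Here $v\in\mathbb R^p$ is $k$-sparse, $\lambda>0$ is the signal strength, and $g_i\sim\mathcal N(0,1)$ and $\xi_i\sim\mathcal N(0,I)$ are independent.

For constant $\lambda$, order $k\log p$ samples suffice statistically (Vu & Lei, 2013). For flat spikes with $k\ll\sqrt p$, planted clique reductions indicate that efficient algorithms need about $k^2$ (Berthet & Rigollet, 2013; Brennan & Bresler, 2019). Cai, Xian & Ying (2025) showed that the gap closes if $v$ has a dominant entry. Their method thresholds one column of the sample covariance and then runs truncated power iteration. Xu, Wang & Eldar (2025) extended the guarantee to more slowly decaying spikes. The difficulty thus depends on the shape of the spike, and one needs a way to tell which shapes are hard.

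The usual tool is the low-degree method (Hopkins, 2018; Schramm & Wein, 2022). It reads the failure of all degree-$D$ polynomials as evidence that time $\exp(D/\mathrm{polylog}\,p)$ is necessary (Wein, 2025, Hypotheses 3.1 and 3.2). Sparse PCA is one of its main successes. For flat spikes it gives degree about $k^2/n$, matching the best known algorithms (Ding et al., 2024). This leads to our question:

*Does a low-degree lower bound for sparse PCA rule out fast algorithms, or at least the simple iterative ones used in practice?*

We show that it does not. The method can predict essentially the cost of exhaustive search when $\log_2k$ thresholded matrix–vector products suffice. The example has one spike, Gaussian noise and permutation symmetry. It also tolerates additional Gaussian noise, which only changes $\lambda$.

### 1.1. Contributions

- **A maximal gap between degree and time.** For a power-law spike and $n=k\log p\log\log p$, the degree needed for estimation and for testing is $k^{1\pm o(1)}$. Both tasks take nearly linear time (Proposition 3.1 and Theorem 3.2).
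- **A wrong sample exponent.** For the same spike, sums of functions of $k^{o(1)}$ variables need $k^{3/2-o(1)}$ samples for estimation. This is tight (Theorem 3.3).
- **A spurious $k^2$ barrier.** A perturbation of logarithmic rank and vanishing norm makes a flat spike easy to find. The degree lower bound $k^2/n$ remains valid, for both estimation and detection (Theorem 3.4).

All lower bounds are unconditional and cover a class much larger than polynomials. The main new tool is a lower bound criterion for an arbitrary hidden covariance pattern (Lemma A.3).

**Notations:** $X$ is the $n\times p$ matrix with rows $x_i$, and $\hat\Sigma=X^TX/n$. For $\Gamma\succeq0$, $P_\Gamma$ and $\mathbb E_\Gamma$ refer to independent $\mathcal N(0,I+\Gamma)$ rows, and $\bar f(\Gamma)=\mathbb E_\Gamma f(X)$. The operator $\mathcal T_s$ keeps the $s$ largest entries of a vector in absolute value. Constants $c,C>0$ may depend on the fixed parameters.

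## 2. Preliminaries and Related Work

### 2.1. Preliminaries

Fix $\alpha\in(0,1/2)$ and $\lambda\in(0,1/50]$. Let $k=\lfloor p^\alpha\rfloor$ and $p\to\infty$.

**The spike.** Let $\sigma_1,\dots,\sigma_k$ be distinct, uniformly random indices in $[p]$. Independently, let $\varepsilon_1,\dots,\varepsilon_k$ be i.i.d., equal to $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. Set

$$v=\sum_{l\le k}\varepsilon_l(lk)^{-1/4}e_{\sigma_l},\qquad v^\flat=\sum_{l\le k/\log k}\varepsilon_l(lk)^{-1/4}e_{\sigma_l}. \tag{2}$$

We call $l$ a *label*. We always have $\|v\|_2^2\le2$ and $\|v^\flat\|_2^2\le2/\sqrt{\log k}$. By Chebyshev's inequality, $\|v\|_2\to1$ in probability. Let $\mathbb P$ be the law of (1) with spike $v$, and $\mathbb Q$ the law with spike $v^\flat$.

**Local functions.** A function of $X$ is *$D$-local* if it is a finite sum of square-integrable functions, each depending on at most $D$ columns. Each summand may use all $n$ samples and unlimited computation. Polynomials of degree $D$ are $D$-local, as are functions of coordinate degree $D$ (Hopkins, 2018; Kunisky, 2025). Define

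$$\mathrm{Corr}_D=\sup_F\frac{\mathbb E_{\mathbb P}\langle F(X),vv^T\rangle}{(\mathbb E_{\mathbb P}\|F(X)\|_F^2)^{1/2}},\qquad \mathrm{Adv}_D=\sup_f\frac{\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f}{(\mathrm{Var}_{\mathbb Q}f)^{1/2}},$$

where $f$ and the entries of $F$ are $D$-local.

The least mean squared error of such an $F$ is $\mathbb E\|v\|_2^4-\mathrm{Corr}_D^2$. So $\mathrm{Corr}_D\to0$ means that no local estimator improves on the zero matrix asymptotically. Likewise, $\mathrm{Adv}_D\to0$ means that the projection of the likelihood ratio on local functions has norm $1+o(1)$. These are the standard forms of a low-degree lower bound.

### 2.2. Related Work

**Algorithms.** Xu et al. (2025) grow the support one coordinate at a time and prove a sample bound that depends on the whole magnitude profile. For the decay in (2), their bound is of order $k\log p$. Our Algorithm 1 is a doubling variant of that idea. It uses the starting column of Cai et al. (2025) and the truncated power step of Yuan & Zhang (2013). We claim no novelty for its sample complexity.

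**Low-degree lower bounds.** Estimation bounds were developed by Schramm & Wein (2022) and Sohn & Wein (2025). Bounds for testing between two planted models appear in Rush et al. (2023) and Skeja et al. (2026). In the rank-one Wigner model with a fixed prior, polynomials achieve the same error as approximate message passing (Montanari & Wein, 2025; Li, 2026; Fu et al., 2026). Our prior has a growing number of magnitude scales, and iteration then becomes strictly stronger.

**Counterexamples.** Known failures of the method use lattice reduction (Zadik et al., 2022), error-correcting codes (Holmgren & Wein, 2021; Buhai et al., 2025; Mao, 2026), a specially designed spectrum (Buhai et al., 2025), or samples concentrated near a subspace (Jia & Vijayaraghavan, 2026).

The closest precedent is broadcasting on trees. There belief propagation beats functions of polynomially large degree (Koehler & Mossel, 2022; Huang & Mossel, 2025). The idea that a deep recursion forces high degree comes from that work. Its proofs use a known tree and the Markov property. Our model is exchangeable, and all support coordinates of (2) interact. We know of no earlier failure of the method in sparse PCA.

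## 3. Main Results

We describe two algorithms in Section 3.1, count their operations in Section 3.2, and state the separations in Section 3.3.

### 3.1. Proposed Algorithms

#### 3.1.1. Thresholding with growing sparsity

The largest diagonal entry of $\hat\Sigma$ locates one large coordinate of $v$. For the spike (2), the leading $s$ coordinates carry enough energy to reveal the leading $2s$. We therefore double the truncation level at each step.

> **Algorithm 1** Thresholding with growing sparsity
>
> **Input:** Samples $\{x_i\}$, sparsity $k$.
> 1. Set $j_0=\arg\max_j\hat\Sigma_{jj}$ and $u=e_{j_0}$.
> 2. For $s=2,4,\dots,2^{\lceil\log_2k\rceil}$, set $z=\mathcal T_s((\hat\Sigma-I)u)$ and $u=z/\|z\|_2$.
>
> **Output:** $u$.

**Proposition 3.1.** *If $n/(k\log p)\to\infty$, then $\mathbb E_{\mathbb P}\|uu^T-vv^T\|_F^2\to0$. Moreover, the test $u^T\hat\Sigma u>1+\lambda/2$ distinguishes $\mathbb P$ from $\mathbb Q$ with vanishing error probability.*

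#### 3.1.2. Thresholding for a perturbed flat spike

Our second model has $T=\lceil\log_2k\rceil$ groups of $k$ labels, and one extra label $0$. All labels receive distinct uniform positions $\sigma_l$, and the $\varepsilon_l$ are as before. Put

$$s_0=e_{\sigma_0},\qquad s_t=\sqrt{2/k}\sum_{l\in\text{group }t}\varepsilon_le_{\sigma_l},\qquad v=s_T.$$

The samples are centered Gaussian with covariance

$$\Sigma=I+\lambda vv^T+\frac\lambda T\sum_{t=1}^T(s_{t-1}+s_t)(s_{t-1}+s_t)^T. \tag{3}$$

The last term has rank at most $T$ and operator norm at most $8\lambda/T\to0$. In this model $\mathbb P$ denotes the law (3), and $\mathbb Q$ the same law with $s_T=0$.

> **Algorithm 2** Repeated column thresholding
>
> **Input:** Samples $\{x_i\}$, sparsity $k$, signal strength $\lambda$.
> 1. Set $j_0=\arg\max_j\hat\Sigma_{jj}$, $u=e_{j_0}$ and $S=\{j_0\}$.
> 2. Repeat $T$ times: compute $z=\hat\Sigma u$, set $u_j=\sqrt{2/k}\,\mathrm{sign}(z_j)\mathbf 1\{j\notin S,\ |z_j|\ge\lambda/(3T\sqrt k)\}$ for all $j$, and add $\mathrm{supp}(u)$ to $S$.
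>
> **Output:** $u$.

### 3.2. Computational Costs

The diagonal of $\hat\Sigma$ costs $O(np)$ operations, and so does each product $X^T(Xu)/n$. Both algorithms therefore run in time $O(np\log k)$ on an input of size $np$.

### 3.3. Theoretical Results

**Theorem 3.2** (Degree complexity). *Consider the spike (2). Fix $a\ge0$ and $\delta>0$.*

*(i) If $k\le n\le k(\log p)^{1+a+o(1)}$ and $D\le k^{1/(1+2a)-\delta}$, then $\mathrm{Corr}_D\to0$ and $\mathrm{Adv}_D\to0$.*

*(ii) If $n/(k\log p)\to\infty$, then $\mathrm{Corr}_n\to1$ and $\mathrm{Adv}_n\to\infty$. Polynomials of degree $n$ already achieve this.*

Take $n=k\log p\log\log p$ and $a=0$. The required degree is then $k^{1\pm o(1)}$, so the low-degree method predicts time $\exp(k^{1-o(1)})$. Algorithm 1 takes time $O(np\log k)$.

Informally, a local function can single out one coordinate among $p$ only by comparing it with many other support coordinates. Each of these needs its own partners, so the cost multiplies from one scale to the next. An iterative algorithm stores what it has found, and its costs add.

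The estimation bound is not caused by unknown large entries. Its proof lets the estimator know the entries with labels $l\le D$, and the only nonzero magnitude that each other coordinate can take.

**Theorem 3.3** (Sample exponent of local estimators). *Consider the spike (2) and fix $\delta\in(0,1/2)$.*

*(i) If $k\le n\le k^{3/2-\delta}$ and $D\le k^{\delta/30}$, then $\mathrm{Corr}_D\to0$.*

*(ii) If $n\ge k^{3/2+\delta}$, then $\mathrm{Corr}_3\to1$.*

The estimator in (ii) averages the normalized-column estimator of Cai et al. (2025) over several starting columns. One round of column thresholding thus has the best sample exponent among $k^{o(1)}$-local estimators, while further rounds reach exponent $1$. Part (i) has a different and simpler cause than Theorem 3.2: a local function cannot act like a threshold across a wide range of magnitudes.

**Theorem 3.4** (Perturbed flat spike). *Consider the model (3) with $\alpha\le1/10$.*

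*(i) If $n\ge Ck\log^3p$, then with probability $1-o(1)$ Algorithm 2 outputs $v$ under $\mathbb P$ and $0$ under $\mathbb Q$.*

*(ii) If $2k\le n\le k^2$ and $D\le k^2/n$, then $\mathrm{Corr}_D\to0$ and $\mathrm{Adv}_D\to0$.*

Up to logarithms, (ii) is the tradeoff between degree and samples found by Ding et al. (2024) for flat sparse PCA. Here it holds although the problem is easy.

## 4. Conclusions

In sparse PCA, low-degree lower bounds do not by themselves imply computational hardness. They can miss iterative thresholding by an exponential factor in time and a polynomial factor in samples. This happens for both estimation and testing.

Our results have limits. The null covariances tend to the identity in operator norm, but they are not pure noise. We therefore say nothing against low-degree conjectures for a product null, and we give no new algorithm for an unperturbed flat spike. The exponent $1/(1+2a)$ is proved optimal only for $a=0$.

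# A. Proofs

Appendix A.1 develops the lower bound method. Appendices A.2–A.5 prove the four results in order.

Let $\mathcal P_D$ be the space of polynomials in $X$ of degree at most $n$ in which every monomial involves at most $D$ columns. It is closed under differentiation and under integrating out columns against the standard Gaussian measure.

We use three standard facts.

- **Bernstein's inequality.** If $\|\Sigma\|\le2$ and $x,y$ are fixed unit vectors, then $|x^T(\hat\Sigma-\Sigma)y|>t$ has probability at most $2e^{-cn\min(t,t^2)}$.
- **Hypercontractivity.** The Gaussian noise operator $U_r$ multiplies Hermite degree $d$ by $r^d$ and satisfies $\|U_{1/\sqrt3}f\|_4\le\|f\|_2$.
- **Markov's inequality.** A polynomial $q$ of degree at most $d$ satisfies $\max_{[-w,w]}|q'|\le(d^2/w)\max_{[-w,w]}|q|$.

## A.1. Technical Lemmas

The first lemma replaces local functions by elements of $\mathcal P_D$.

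**Lemma A.1.** *For $f\in L^2(P_0)$, let $f^\circ=U_{1/2}f$, and let $f^*$ be its Hermite truncation to degree $n$. If $f$ is $D$-local, then $f^*\in\mathcal P_D$. If $\Gamma,\Gamma'\succeq0$ have trace at most $1/8$, then*

$$\mathbb E_{4\Gamma}f^\circ=\mathbb E_\Gamma f,\qquad\mathbb E_{4\Gamma}(f^\circ)^2\le\mathbb E_\Gamma f^2,\qquad\mathbb E_{4\Gamma}(f^*-f^\circ)^2\le e^{-n/8}\,\mathbb E_{\Gamma'}f^2.$$

*Proof.* We have $dP_0/dP_{\Gamma'}\le\det(I+\Gamma')^{n/2}\le e^{n/16}$. In particular, each summand of a local function lies in $L^2(P_0)$. Its Hermite expansion uses only its own columns, which gives $f^*\in\mathcal P_D$.

Next, $f^\circ(X)=\mathbb E_\Xi f(X/2+\sqrt3\,\Xi/2)$ for a standard Gaussian matrix $\Xi$. If $X\sim P_{4\Gamma}$, the argument has law $P_\Gamma$. This and Jensen's inequality give the first two relations.

Finally, $\mathbb E_0(dP_{4\Gamma}/dP_0)^2=\det(I-16\Gamma^2)^{-n/2}\le(4/3)^{n/2}$. Since $U_{1/2}=U_{1/\sqrt3}U_{\sqrt3/2}$, Cauchy–Schwarz and hypercontractivity yield

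$$\mathbb E_{4\Gamma}(f^*-f^\circ)^2\le(4/3)^{n/4}(3/4)^n\,\mathbb E_0f^2\le(3/4)^{3n/4}e^{n/16}\,\mathbb E_{\Gamma'}f^2.$$

The last coefficient is at most $e^{-n/8}$. $\square$

In both models $\mathrm{tr}(\Sigma-I)\le6\lambda\le1/8$. Replace $f$ by $f^*$ and $\lambda$ by $4\lambda$. This changes means by at most $e^{-n/16}$ times the $L^2$ norm of $f$, and at most doubles that norm. For testing, draw $\Gamma'$ from the null prior, so that only the norm under $\mathbb Q$ appears. **It therefore suffices to prove each lower bound for $\mathcal P_D$ at signal strength $4\lambda$.**

The next lemma describes how a mean changes when signal is added to columns that contain only noise.

**Lemma A.2.** *Let $f\in\mathcal P_D$ and $J\subset[p]$. For $m\ge0$ and $\mathbf j\in[p]^m$ there are $(\mathbb R^J)^{\otimes m}$-valued polynomials $G_{\mathbf j}$, with entries in $\mathcal P_D$, that have the following properties. First, $G_{\mathbf j}=0$ if $\mathbf j$ has more than $D$ distinct entries. Second, suppose $\Gamma\succeq0$ vanishes on the rows $J$, the matrix $M$ is supported on the rows $J$, and $\Gamma+M+M^T\succeq0$. Then, with $M_j$ the $j$-th column of $M$,*

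$$\bar f(\Gamma+M+M^T)=\sum_{m\ge0}\sum_{\mathbf j\in[p]^m}\langle\bar G_{\mathbf j}(\Gamma),M_{j_1}\otimes\cdots\otimes M_{j_m}\rangle, \tag{4}$$

$$\sum_{\mathbf j\in[p]^m}\mathbb E_\Gamma\|G_{\mathbf j}\|_2^2\le\frac{(8n)^m}{m!}\,\mathbb E_\Gamma f^2. \tag{5}$$

*Proof.* Write $\partial_{ij}=\partial/\partial X_{ij}$ and $\Delta_{rj}=\sum_i\partial_{ir}\partial_{ij}$. The Gaussian moment formula says that $\bar f(\Gamma)$ is the value at $0$ of $\exp(\frac12\sum_{r,j}(I+\Gamma)_{rj}\Delta_{rj})f$. Hence

$$\bar f(\Gamma+M+M^T)=\mathbb E_\Gamma\exp\Big(\sum_{r\in J,\,j\in[p]}M_{rj}\Delta_{rj}\Big)f.$$

Under $P_\Gamma$ the columns in $J$ are standard Gaussian and independent of the others. Let $\mathbb E_J$ integrate them out, and define

$$(G_{\mathbf j})_{r_1,\dots,r_m}=\frac1{m!}\,\mathbb E_J[\Delta_{r_1j_1}\cdots\Delta_{r_mj_m}f].$$

This gives every assertion except (5).

To prove (5), we first show that polynomials $u_1,\dots,u_n$ of degree at most $n$ satisfy

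$$\sum_j\mathbb E_\Gamma\Big(\sum_i\partial_{ij}u_i\Big)^2\le2n\sum_i\mathbb E_\Gamma u_i^2. \tag{6}$$

The matrix $X$ is standard Gaussian noise plus an independent signal. Conditioning on the signal reduces (6) to $\Gamma=0$. Put $h_j=\sum_i\partial_{ij}u_i$ and $d_i=\sum_j(X_{ij}h_j-\partial_{ij}h_j)$. Gaussian integration by parts gives $\mathbb E\|h\|_2^2=\sum_i\mathbb E[u_id_i]$ and

$$\mathbb Ed_i^2=\mathbb E\|h\|_2^2+\sum_{j,j'}\mathbb E[\partial_{ij'}h_j\,\partial_{ij}h_{j'}]\le\mathbb E\|h\|_2^2+\sum_{j,j'}\mathbb E(\partial_{ij'}h_j)^2.$$

The degree bound gives $\mathbb E\|\nabla h_j\|_2^2\le n\mathbb Eh_j^2$. Thus $\sum_i\mathbb Ed_i^2\le2n\mathbb E\|h\|_2^2$, and Cauchy–Schwarz proves (6).

Let $f'$ be the part of $f$ of Hermite degree at most $2m$ in the columns $J$. Replacing $f$ by $f'$ does not change $G_{\mathbf j}$, and $\mathbb E_\Gamma f'^2\le\mathbb E_\Gamma f^2$. Apply Jensen's inequality, and then (6) $m$ times. With $\nabla_J$ the gradient in the columns $J$, the left side of (5) is at most

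$$\frac{(2n)^m}{(m!)^2}\,\mathbb E_\Gamma\|\nabla_J^mf'\|_2^2\le\frac{(2n)^m}{(m!)^2}\cdot\frac{(2m)!}{m!}\,\mathbb E_\Gamma f^2\le\frac{(8n)^m}{m!}\,\mathbb E_\Gamma f^2.\qquad\square$$

**A general hidden pattern.** Let $W\succeq0$ be a $K\times K$ matrix. Partition the labels $[K]$ into levels $V_0,\dots,V_{t_*}$. Fix disjoint blocks $C_1,\dots,C_K\subset[p]$ of size $L=\lfloor p/K\rfloor$.

For $l\in V_0$, fix any $\sigma_l\in C_l$ and $\varepsilon_l\in\{0,\pm1\}$. For the other labels, draw $\sigma_l$ uniformly from $C_l$ and $\varepsilon_l$ as in (2), all independently. Let $X\sim P_\Gamma$, where

$$\Gamma=\sum_{l,l'}W_{ll'}\varepsilon_l\varepsilon_{l'}e_{\sigma_l}e_{\sigma_{l'}}^T.$$

A column is *occupied* if it equals $\sigma_l$ for some $l$ with $\varepsilon_l\ne0$. For a set $Z$ of labels, $\mathbb E^Z$ denotes expectation after setting $\varepsilon_l=0$ for all $l\in Z$.

Choose positive numbers $b_0=D,b_1,\dots,b_{t_*}$. Call $B\subset[K]\setminus V_0$ *admissible* if $|B|\le D$ and each $B\cap V_t$ is either empty or of size at least $b_t$. Define

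$$A_{ts}=16n\max_{l\in V_t}\sum_{l'\in V_s}W_{ll'}^2,\qquad R_t=16n\max_{l\in V_t}\max_{|S|\le2D}\sum_{l'\in S}W_{ll'}^2.$$

The next lemma is the core of the paper. It allows a polynomial to locate a few labels of level $t$, but shows that it cannot locate $b_t$ of them at once.

**Lemma A.3.** *Suppose that $\theta>0$ satisfies, for every $t\ge1$,*

$$1+R_t+\sum_{s\ge0}\Big[\frac{2b_s}{b_t}\log\Big(1+\frac{b_t}{b_s}A_{ts}\Big)+\theta A_{ts}\Big]\le\log(\theta L). \tag{7}$$

*Then for all $f\in\mathcal P_D$, all $Z$, all admissible $B$ disjoint from $Z$, and all choices $j_l\in C_l$,*

$$\mathbb E^Z[\bar f(\Gamma)^2\mid(\sigma_l,\varepsilon_l)_{l\in B}]\le(\theta L)^{|B|}\,\mathbb E^{Z\cup B}f^2, \tag{8}$$

$$\mathbb E^Z[\bar f(\Gamma)^2\,\mathbf 1\{\sigma_l=j_l,\ \varepsilon_l\ne0\text{ for all }l\in B\}]\le\theta^{|B|}\,\mathbb E^Zf^2. \tag{9}$$

*Proof.* The event in (9) has probability $(2L)^{-|B|}$, and $\mathbb E^Zf^2\ge2^{-|B|}\mathbb E^{Z\cup B}f^2$. So (8) implies (9). For $B=\emptyset$, (8) is Jensen's inequality. We use downward induction on $|Z|$. Let $B\neq\emptyset$, so that (9) is available with $Z\cup B$ in place of $Z$.

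*Step 1: Expanding in the columns of $B$.* Condition on $(\sigma_l,\varepsilon_l)_{l\in B}$ and let $J=\{\sigma_l:l\in B\}$. Let $\Gamma'$ be $\Gamma$ with the rows and columns $J$ set to zero. Its law is that of the signal under $\mathbb E^{Z\cup B}$. Write $\Gamma=\Gamma'+M+M^T$, where $M$ consists of the rows $J$ of $\Gamma$ with the $J\times J$ block halved. Only occupied columns of $M$ can be nonzero, and

$$\|M_{\sigma_l}\|_2^2\le\frac{y_l}{16n},\qquad y_l:=16n\sum_{l'\in B}W_{l'l}^2.$$

Apply (4). Let $\mathbf 1_{\mathbf j}$ indicate that all entries of $\mathbf j$ are occupied. We need only tuples that lie in the blocks of labels outside $Z$, use at most one column per block, and use at most $D$ blocks. Such a tuple determines a tuple $\ell$ of labels. Put $y_\ell=\prod_iy_{\ell_i}$.

For a set or tuple $S$ of labels, let $\beta(S)$ be the union of those sets $(S\cap V_t)\setminus B$, $t\ge1$, that have at least $b_t$ distinct elements. Then $\beta(\ell)$ is admissible and disjoint from $Z\cup B$. Each $\ell$ corresponds to at most one $\mathbf j$ with $\mathbf 1_{\mathbf j}=1$. Cauchy–Schwarz therefore gives

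$$\bar f(\Gamma)^2\le\Phi\cdot\sum_m\frac{m!}{(16n)^m}\sum_{\mathbf j}\mathbf 1_{\mathbf j}\,\theta^{-|\beta(\ell)|}\|\bar G_{\mathbf j}(\Gamma')\|_2^2,\qquad\Phi:=\sum_m\frac1{m!}\sum_\ell y_\ell\,\theta^{|\beta(\ell)|}.$$

In $\Phi$, the tuple $\ell\in[K]^m$ has at most $D$ distinct entries. The number $\Phi$ is deterministic.

*Step 2: Applying the induction hypothesis.* If $\mathbf 1_{\mathbf j}=1$, the labels of $\beta(\ell)$ occupy the columns prescribed by $\mathbf j$. Apply (9) to each entry of $G_{\mathbf j}$, with the admissible set $\beta(\ell)$, and then use (5). The left side of (8) is at most

$$\Phi\sum_m\frac{m!}{(16n)^m}\cdot\frac{(8n)^m}{m!}\,\mathbb E^{Z\cup B}f^2=2\Phi\,\mathbb E^{Z\cup B}f^2.$$

*Step 3: Bounding $\Phi$.* Grouping tuples by their set of labels gives

$$\Phi=\sum_{|S|\le D}\theta^{|\beta(S)|}\prod_{l\in S}(e^{y_l}-1).$$

Let $Y_s=\sum_{l\in V_s}y_l$ and $Y_*=\max_{|S|\le2D}\sum_{l\in S}y_l$. Sum freely over $S\cap B$, which contributes $\prod_{l\in B}e^{y_l}$. Use $e^y-1\le ye^y$ for the other labels, and then factor over the levels. Since $|S\cap V_0|\le D=b_0$, we obtain

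$$\Phi\le e^{Y_*}\prod_{s\ge0}\Big(\sum_{r\le b_s}\frac{Y_s^r}{r!}+e^{\theta Y_s}-1\Big).$$

For $z=b/(b+Y)$ we have $\sum_{r\le b}Y^r/r!\le z^{-b}e^{zY}\le(1+Y/b)^{2b}$. With $\varphi_s(Y)=2b_s\log(1+Y/b_s)$, it follows that

$$\log\Phi\le Y_*+\sum_s[\varphi_s(Y_s)+\theta Y_s].$$

Put $m_t=|B\cap V_t|$. Then $Y_*\le\sum_tm_tR_t$ and $Y_s\le\sum_tm_tA_{ts}$. The function $\varphi_s$ is increasing and concave, and it vanishes at $0$. Since each $m_t$ is zero or at least $b_t$,

$$\varphi_s(Y_s)\le\sum_t\varphi_s(m_tA_{ts})\le\sum_t\frac{m_t}{b_t}\varphi_s(b_tA_{ts}).$$

Multiply (7) by $m_t$ and sum over $t$. This gives $\log(2\Phi)\le|B|\log(\theta L)$, which proves (8). $\square$

Call a label *deep* if it lies in a level $t\ge1$ with $b_t\le1$. Every set of at most $D$ deep labels is admissible.

**Lemma A.4.** *Assume (7). Let $H$ be a set of deep labels, and let $w=\sum_{l\in H}c_l\varepsilon_le_{\sigma_l}$ with $\sum_lc_l^2\le2$. For $f\in\mathcal P_D$ and matrices $F$ with entries in $\mathcal P_D$,*

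$$\mathbb E\|\bar F(\Gamma)w\|_2^2\le2\theta\,\mathbb E\|F\|_F^2,\qquad|\mathbb Ef-\mathbb E^Hf|^2\le(e^{K\theta}-1)\,\mathbb E^Hf^2. \tag{10}$$

*Both bounds also hold when $\sigma$ is a uniform injection and the $\varepsilon_l$, $l\in V_0$, are drawn independently of everything else.*

*Proof.* We have $\|\bar Fw\|_2^2\le2\sum_j\|\bar Fe_j\|_2^2\,\mathbf 1\{w_j\ne0\}$. The first bound follows from (9) with $|B|=1$.

For the second, let $C_H=\bigcup_{l\in H}C_l$. Expand $f$ in Hermite polynomials of the columns $C_H$. Group the terms by the set $J\subset C_H$ of columns they use, so that $f=\sum_{|J|\le D}f_J$ with $f_J\in\mathcal P_D$. Under $\mathbb E^H$ these columns are independent noise, so $\sum_J\mathbb E^Hf_J^2=\mathbb E^Hf^2$. Deleting labels does not change the joint law of the columns outside their blocks. Hence $\mathbb Ef_\emptyset=\mathbb E^Hf$.

For $J\ne\emptyset$, we have $\bar f_J(\Gamma)=0$ unless every column of $J$ is occupied. This requires $J$ to have one column in each block of some $B\subset H$, and it then has probability $(2L)^{-|B|}$. Also $\mathbb E^Bf_J^2=\mathbb E^Hf_J^2$, because $f_J$ ignores the columns $C_H\setminus J$. By (8),

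$$|\mathbb Ef_J|\le(2L)^{-|B|}(\theta L)^{|B|/2}(\mathbb E^Hf_J^2)^{1/2}.$$

Each $B$ corresponds to $L^{|B|}$ sets $J$. The second bound now follows from Cauchy–Schwarz and $\sum_{B\ne\emptyset}(\theta/4)^{|B|}\le e^{K\theta}-1$.

Finally, a uniform injection can be generated by choosing uniformly random disjoint blocks and then a uniform position in each. Condition on the blocks and on $(\sigma_l,\varepsilon_l)_{l\in V_0}$, apply (10), and average. $\square$

## A.2. Proof of Proposition 3.1

*Step 1: Comparing noise and energy.* Bernstein's inequality and a net of size $(Cp)^s$ for the $s$-sparse unit vectors give the usual bound on sparse submatrices. With probability $1-o(1)$, for all $s\le2k$ and all $s$-sparse unit $x,y$,

$$|x^T(\hat\Sigma-\Sigma)y|\le\zeta\sqrt{s/k},\qquad\zeta=C\sqrt{k\log p/n}\to0. \tag{11}$$

Let $\mathcal E_s$ be the sum of the $s$ largest $v_j^2$. Extend $(\varepsilon_l)$ to an infinite i.i.d. sequence, and let $l_s$ index its $s$-th nonzero term. By the strong law, $N=\sup_sl_s/s$ is almost surely finite, and its law does not depend on $p$.

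If $Ns\le k$, then $\mathcal E_s\ge s(Nsk)^{-1/2}$. By monotonicity, $\mathcal E_s\ge\sqrt{s/k}/(2N)$ for all $s\le2k$ whenever $N\le k$. So the right side of (11) is at most $\eta\lambda\mathcal E_s$, where $\eta=2N\zeta/\lambda\to0$ in probability. We may assume $\eta\le1/12$.

*Step 2: Tracking the overlap.* We show that $|\langle u,v\rangle|\ge\sqrt{\mathcal E_s}/2$ after the step with sparsity $s$. For $s=1$, this follows from $v_{j_0}^2\ge(1-2\eta)\mathcal E_1$.

Let $\mu$ and $\mu'$ be the absolute overlaps before and after step $s$. By induction, $\mu\ge\sqrt{\mathcal E_{s/2}}/2\ge\sqrt{\mathcal E_s}/3$. The new iterate maximizes $\langle x,(\hat\Sigma-I)u\rangle$ over $s$-sparse unit $x$. Comparing it with $\pm\mathcal T_s(v)/\sqrt{\mathcal E_s}$ gives

$$\lambda\mu\mu'+\eta\lambda\mathcal E_s\ge\lambda\mu\sqrt{\mathcal E_s}-\eta\lambda\mathcal E_s.$$

Thus $\mu'\ge(1-6\eta)\sqrt{\mathcal E_s}$, which closes the induction.

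At the last step $\mathcal E_s=\|v\|_2^2$, so $|\langle u,v\rangle|\to1$ in probability. The loss is bounded, so its mean tends to zero. By (11), $u^T\hat\Sigma u-1$ tends in probability to $\lambda$ under $\mathbb P$ and to $0$ under $\mathbb Q$. $\square$

## A.3. Proof of Theorem 3.2

*Step 1: Choosing the levels.* Increasing $a$ slightly and enlarging $D$, we may assume

$$a>0,\qquad n/k\le\kappa:=(\log p)^{1+a},\qquad D=\lfloor k^\tau\rfloor\ \text{ with }\ 0<\tau<\frac1{1+2a}.$$

Choose $\gamma$ with $2a<1/\gamma<1/\tau-1$. Use Lemma A.3 with $K=k$ and $W_{ll'}=4\lambda(ll')^{-1/4}k^{-1/2}$. Set $h=\lceil\kappa^2D\rceil$ and

$$V_0=[h],\qquad V_t=(2^{t-1}h,2^th]\cap[k],\qquad b_t=2^{-\gamma t}D,\qquad\theta=\frac1{k\log p}.$$

Since $\sum_{l\le r}l^{-1/2}\le2\sqrt r$, we have

$$R_t\le46,\qquad A_{ts}\le46\kappa\,2^{(s-t)/2},\qquad\sum_sA_{ts}\le32\sqrt{k/D}.$$

*Step 2: Verifying (7).* Define the real number $i_*$ by $2^{(\gamma+1/2)i_*}=46\kappa$. With $i=t-s$, the logarithmic terms in (7) sum to at most

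$$2\sum_{i\in\mathbb Z}2^{\gamma i}\log\big(1+2^{-(\gamma+1/2)(i-i_*)}\big).$$

Write $z=i-i_*$. For $z\ge0$, the summand is at most $2^{\gamma i_*}2^{-z/2}$. For $z<0$, it is at most $2^{\gamma i_*}2^{\gamma z}(1+(\gamma+\frac12)|z|)$. The sum is therefore

$$O(2^{\gamma i_*})=O\big((\log p)^{2\gamma(1+a)/(2\gamma+1)}\big)=o(\log p),$$

because $2a\gamma<1$. The other terms on the left of (7) are bounded. Since $\log(\theta L)=(1-2\alpha-o(1))\log p$, condition (7) holds for large $p$.

*Step 3: Proving (i).* Every label $l>hD^{1/\gamma}$ is deep. Since $\tau(1+1/\gamma)<1$, the set $H=\{l>k/\log k\}$ consists of deep labels. Apply (10) with $w=v-v^\flat$:

$$\mathbb E\langle F,vv^T\rangle\le\sqrt2\,\mathbb E\big(\|\bar Fv^\flat\|_2+\|\bar Fw\|_2\big)\le2\big((\log k)^{-1/4}+\sqrt\theta\big)(\mathbb E\|F\|_F^2)^{1/2}.$$

Deleting $H$ gives the null law, and $K\theta\to0$. So (10) also gives $|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)(\mathbb E_{\mathbb Q}f^2)^{1/2}$. Lemma A.1 transfers both bounds to local functions. Applying the second to $f-\mathbb E_{\mathbb Q}f$ yields $\mathrm{Adv}_D\to0$.

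*Step 4: Proving (ii).* Let $F=uu^T$ and let $f$ be the indicator of the test in Proposition 3.1, both for signal strength $\lambda/4$. At signal strength $\lambda$, Jensen's inequality shows that $F^\circ-vv^T\to0$ and $f^\circ\to1$ in $L^2(\mathbb P)$, and that $f^\circ\to0$ in $L^2(\mathbb Q)$. By Lemma A.1, the same holds for the degree-$n$ polynomials $F^*$ and $f^*$. $\square$

*Remark A.5.* For $a=0$, the estimation bound holds for every $\alpha<1$. Take $\theta=p^{-(1-\alpha)/2}$ and $\tau$ so close to $1$ that $\theta\sqrt{k/D}\to0$. The rest of the proof, and that of Proposition 3.1, is unchanged. The failing degree can thus exceed $p^{1-\delta}$ for any fixed $\delta>0$.

## A.4. Proof of Theorem 3.3

For (i), let $F$ have entries in $\mathcal P_D$, and let the signal strength be $\lambda'=4\lambda\le1$. Put

$$\rho=k^{\delta/3},\qquad w_0=\rho/\sqrt k,\qquad l_0=k/\rho^4\ge k^{1/3},\qquad w_l=(lk)^{-1/4}\quad(l\ge1).$$

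Then $w_l\le w_0$ exactly when $l\ge l_0$.

*Step 1: Reducing to one coordinate.* Fix $j$ and condition on $v'=v-v_je_j$. Let $\mathcal A$ be the set of labels whose magnitudes do not appear in $v'$. For $l\in\mathcal A$, each value $\pm w_l$ of $v_j$ has $1/(2(p-\|v'\|_0))$ times the conditional probability of $v_j=0$. So $v_j=0$ has probability at least $1/2$, and the other values share one probability in $[1/(4p),1/p]$.

Let $\mathcal G_j$ be the event that $\mathcal A$ meets every run of $\lceil\log^2p\rceil$ consecutive labels. It depends only on $v'$. All the events $\mathcal G_j$ hold if every such run contains a label with $\varepsilon_l=0$, which has probability $1-o(1)$. Assume $\mathcal G_j$ and define

$$f=\sum_{j'\ne j}F_{jj'}v_{j'},\qquad\nu^2=\mathbb E[f^2\mid v'],\qquad\psi(w)=\bar f\big(\lambda'(v'+we_j)(v'+we_j)^T\big).$$

*Step 2: Approximating $\psi$.* Use Lemma A.2 with $J=\{j\}$, $\Gamma=\lambda'v'v'^T$ and $M=\lambda'we_j(v'+we_j/2)^T$. Here $\mathbb E_\Gamma f^2\le2\nu^2$. The $m$-th term $\psi_m(w)$ of (4) has degree at most $2m$ and is divisible by $w^m$.

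For $|w|\le w_0$, any $D$ entries of $M$ have squares summing to at most $3w_0^2\sqrt{D/k}$. There are at most $p^D$ sets of $D$ columns. By (5),

$$\psi_m(w)^2\le2\nu^2p^D\big(24nw_0^2\sqrt{D/k}\big)^m\le2\nu^2p^D4^{-m}.$$

Truncating the sum gives a polynomial $q$ of degree at most $d=O(D\log p)$ with $|q-\psi|\le\nu/p$ on $[-w_0,w_0]$. The term $m=1$ gives $|q'(0)|\le6\sqrt n\,\nu$.

*Step 3: Bounding $q$.* Let $q_*=\max_{[-w_0,w_0]}|q|$. By Markov's inequality, $|q|\ge q_*/2$ on an interval of length $w_0/(2d^2)$. Since $\rho/d^2\to\infty$, a subinterval of length $w_0/(5d^2)$ avoids $(-k^{-1/2},k^{-1/2})$. Consecutive magnitudes there differ by at most $w_0/l_0$. By $\mathcal G_j$, the subinterval contains at least $cl_0/(d^2\log^2p)$ possible values of $v_j$. Since $\mathbb E[\psi(v_j)^2\mid v']\le\nu^2$, we get

$$q_*\le Cd\log p\,\sqrt{p/l_0}\;\nu.$$

Three applications of Markov's inequality and Taylor's theorem give, for $0\le w\le w_0$,

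$$|q(w)-q(-w)|\le12\sqrt n\,\nu w+d^6q_*w^3/w_0^3.$$

Now use the symmetry of $v_j$, together with $\sum_lw_l^2\le2$ and $\sum_lw_l^4\le(1+\log k)/k$:

$$\big|\mathbb E[v_j\psi(v_j)\mathbf 1\{|v_j|\le w_0\}\mid v']\big|\le\frac{C\nu}{\sqrt p}\Big(\sqrt{\frac np}+\frac{d^7\log^2p}\rho\Big)=o(1)\frac\nu{\sqrt p}. \tag{12}$$

*Step 4: Summing over coordinates.* Let $\Theta_{jj'}=v_jv_{j'}\mathbf 1\{j\ne j',\ |v_j|\le w_0\}\mathbf 1_{\mathcal G_j}$. We have $\nu^2\le2\sum_{j'}\mathbb E[F_{jj'}^2\mid v']$. Summing (12) over $j$ and using Cauchy–Schwarz gives $\mathbb E\langle F,\Theta\rangle\le o(1)(\mathbb E\|F\|_F^2)^{1/2}$. Also,

$$\mathbb E\|vv^T-\Theta\|_F^2\le\sum_lw_l^4+4\sqrt{l_0/k}+4\Pr\Big(\bigcup_j\mathcal G_j^c\Big)\to0.$$

This proves (i).

*Step 5: Proving (ii).* Take $\eta=C\sqrt{\log p/n}$. With probability at least $1-p^{-10}$, every entry of $(\hat\Sigma-I)/\lambda$ is within $\eta$ of the corresponding entry of $vv^T$. Form $Y$ from this matrix by zeroing the entries of modulus at most $\eta$ and clipping the rest to $[-1,1]$. With $r=\lfloor k^\delta\rfloor$ and $t=(rk)^{-1/2}$, define

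$$F=\frac2r\sum_{i:\,Y_{ii}\ge t}\frac{(Ye_i)(Ye_i)^T}{Y_{ii}}.$$

Each entry of $F$ is $3$-local.

On the event above, $Y$ vanishes off $\mathrm{supp}(v)\times\mathrm{supp}(v)$ and is entrywise within $2\eta$ of $vv^T$. We have $\eta=o(t)$ and $\eta\sqrt k=o(\sqrt t)$. Hence each summand equals $vv^T+o(1)$ in Frobenius norm, uniformly. The sum includes all labels $l\le(1-o(1))r$ with $\varepsilon_l\ne0$, and none beyond $(1+o(1))r$. It therefore has $(1+o(1))r/2$ terms with high probability.

Thus $F-vv^T\to0$ in probability, and $\|F\|_F$ is bounded on the event. Off the event, $\|F\|_F\le2p^3$. It follows that $\mathbb E\|F-vv^T\|_F^2\to0$. $\square$

## A.5. Proof of Theorem 3.4

*Step 1: Analyzing Algorithm 2.* With probability $1-o(1)$, we have $\|s_t\|_2^2\ge1/2$ for all $t<T$. Condition on the vectors $s_t$. By Bernstein's inequality, if $n\ge Ck\log^3p$, then with probability $1-o(1)$ all entries of the vectors $(\hat\Sigma-\Sigma)s_t$ and of the diagonal of $\hat\Sigma-\Sigma$ have modulus at most $\lambda/(4T\sqrt k)$.

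The diagonal of $\Sigma-I$ equals $\lambda/T$ at $\sigma_0$ and is at most $6\lambda/k$ elsewhere. So the algorithm starts at $u=s_0$. For $j$ outside the supports of $s_0,\dots,s_{t-1}$,

$$(\Sigma s_{t-1})_j=\frac\lambda T\|s_{t-1}\|_2^2\,(s_t)_j.$$

This is either zero or of modulus at least $\lambda/(T\sqrt{2k})$. By induction, round $t$ returns exactly $s_t$. The same argument applies when $s_T=0$, which proves (i).

*Step 2: Verifying (7).* At signal strength $4\lambda$, the model (3) is a hidden pattern with $K=kT+1$. Let $V_0$ consist of label $0$ and group $1$. For $1\le t<T$, let $V_t$ be group $t+1$.

For $l\notin V_0$, we have $|W_{ll'}|\le1/k$. Moreover, $W_{ll'}=0$ unless $l'$ lies in the same group or an adjacent one. Hence $R_t\le32nD/k^2\le32$. Also $A_{ts}\le16k$ for $|t-s|\le1$, and $A_{ts}=0$ otherwise.

Take $b_t=2^{-t}D$ and $\theta=k^{-3/2}$. The left side of (7) is at most

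$$2\big(2+1+\tfrac12\big)\log k+O(1)=7\log k+O(1).$$

Since $p\ge k^{10}$, the right side is at least $(7.5-o(1))\log k$. So (7) holds.

*Step 3: Concluding.* Since $D\le k/2$, we have $b_{T-1}\le1$, and the last group is deep. Apply Lemma A.4 with $H$ equal to this group and $w=v$. It gives $\mathbb E\langle F,vv^T\rangle\le2\sqrt\theta\,(\mathbb E\|F\|_F^2)^{1/2}$. Since $K\theta\to0$, it also gives $|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)(\mathbb E_{\mathbb Q}f^2)^{1/2}$. Lemma A.1 and centering under $\mathbb Q$ complete the proof of (ii). $\square$
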